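\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\tp}{^{\top}}
\newcommand{\Es}{\mathbb E}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Cc}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Robust Event-Triggered Distributed Kalman Filtering\\ Beyond Small Tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the robust event-triggered distributed Kalman filters of Ghion and Zorzi, whose mean-square error under the least favorable model is known to be bounded when the tolerance is sufficiently small. For a strongly connected, collectively observable network and every tolerance, we prove that the error of each node is within a constant factor, plus a constant, of the error of the optimal centralized smoother. Hence the filters are stable exactly when some estimator is. If the state matrix is invertible and the centralized Riccati recursion converges, instability can occur only at certain critical tolerances, which are finite in number for almost every plant. A scalar example shows that they do occur and that the factor is sharp. We also bound the error uniformly over all models that meet the relative entropy constraint under their own law.
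\end{abstract}

\begin{IEEEkeywords}
Distributed robust Kalman filtering, event-triggered communication, least favorable model, mean-square stability.
\end{IEEEkeywords}

\section{Introduction}

In a sensor network, a single node rarely measures enough to reconstruct the state of the monitored process, so the nodes must exchange estimates. Since messages cost energy, a node should remain silent when its neighbors can already predict what it would send. Battistelli, Chisci and Selvi \cite{BCS} combined such a rule with consensus on information \cite{BC} and proved that the error is bounded in mean square. For consensus on information with an exact model and no trigger, stability is also known under collective detectability \cite{Li}, without strong connectivity \cite{WR,Hu}, and with state matrices that are singular at some instants \cite{He}.

When the model is uncertain, one can use the robust filter of Levy and Nikoukhah \cite{LN}. It solves a game in which an opponent perturbs each transition of the model within a relative entropy budget, the tolerance. The game also produces a least favorable model, on which other estimators can be tested. Zorzi and Levy proved that the filter \cite{ZL15} and the least favorable model \cite{ZL18} converge if the tolerance is small enough.

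Distributed versions of this filter appear in \cite{Z19,EGGZ}. The closest work to ours is that of Ghion and Zorzi \cite{GZ}, who added event-triggered communication. Their main theorem bounds the mean-square error of every node under the least favorable model. It assumes an invertible state matrix, collective observability, strong connectivity and a sufficiently small tolerance. The last hypothesis is inherited from \cite{ZL18} and is also made in \cite{Z19}. It is restrictive, because the tolerance should reflect the actual uncertainty. We are not aware of an analysis of these networks that dispenses with it.

This paper gives such an analysis for both algorithms of \cite{GZ}. We use one structural assumption, which holds for every tolerance if the network is strongly connected and collectively observable. It also admits singular state matrices, other digraphs, and unobservable modes that decay fast enough. Under it we prove the following.
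\begin{itemize}
\item At every tolerance, each node stays at bounded mean-square distance from the centralized robust predictor. Its error is at most a constant multiple of that of the optimal smoother, plus a constant. No Riccati recursion is required to converge.
\item The error is bounded uniformly over all models, Gaussian or not, that satisfy the entropy constraint under their own law.
\item Stability under the least favorable model is equivalent to the coercivity of an explicit quadratic form. For an invertible state matrix and a convergent centralized Riccati recursion, it can fail only at critical tolerances. Almost every plant has finitely many of them.
\end{itemize}
The critical tolerances are true exceptions: at each of them there is an initial covariance for which no estimator has bounded error. Thus the hypothesis of \cite{GZ} cannot simply be deleted.

The paper is organized as follows. Section \ref{sec:form} describes the models and Section \ref{sec:alg} the algorithms. Section \ref{sec:stab} proves the error bounds. Section \ref{sec:crit} locates the critical tolerances, and Section \ref{sec:ex} works out a scalar example. Section \ref{sec:concl} concludes. Two elementary lemmas are in the Appendix.

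{\em Notation.} We write $\|x\|_M^2=x\tp Mx$. The norm $\|\cdot\|$ is Euclidean for vectors, spectral for matrices and $\ell^2$ for sequences. Symmetric matrices carry the semidefinite order, and $\sigma_{min}$, $\sigma_{max}$ are their extreme eigenvalues. The symbol $\col$ denotes stacking, $^*$ the conjugate transpose, and $\mathrm N(m,V)$ a Gaussian law. Finally, $Y_t=\{y_0,\ldots,y_t\}$.

\section{Problem formulation}\label{sec:form}

The network has nodes $\Nc=\{1,\ldots,N\}$, sensor nodes $\Sc\subseteq\Nc$ and edges $\mathcal A$. The relation $(j,i)\in\mathcal A$ means that $j$ can transmit to $i$, and all self-loops are present. The nominal model is
\begin{equation}\label{nom}
x_{t+1}=Ax_t+Bw_t,\qquad y_t^i=C^ix_t+D^iv_t^i,\quad i\in\Sc ,
\end{equation}
where $x_t\in\mathbb R^n$, $x_0\sim\mathrm N(\hat x_0,V_0)$ with $V_0>0$, and $w_t,v_t^i$ are normalized white Gaussian noises, independent of one another and of $x_0$. We assume $Q:=BB\tp>0$ and $R^i:=D^i(D^i)\tp>0$. Stacking the outputs gives $y_t=Cx_t+Dv_t\in\mathbb R^p$, with $D$ and $R:=DD\tp$ block diagonal. Put $S^i=(C^i)\tp(R^i)^{-1}C^i$ for $i\in\Sc$, $S^i=0$ otherwise, and $S=\sum_iS^i$.

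Let $f(\lambda)=\lambda-1-\log\lambda$. For $\Omega>0$ with eigenvalues $\sigma_k$, define
\[
\gamma(\Omega,\theta)=\frac12\sum_{k=1}^nf\Big(\frac1{1-\theta/\sigma_k}\Big),\qquad 0\le\theta<\sigma_{min}(\Omega),
\]
and set $\gamma=\infty$ for larger $\theta$. This function is continuous with values in $[0,\infty]$, nonincreasing in $\Omega$, and strictly increasing in $\theta$ while finite. We use the maps
\[
\mathcal P(\Omega)=(A\Omega^{-1}A\tp+Q)^{-1},\qquad
\mathcal R_b(\Omega)=\Omega-\theta I\ \text{ where }\gamma(\Omega,\theta)=b .
\]

The centralized robust predictor of \cite{LN}, with tolerance $b>0$, is
\begin{equation}\label{cent}
\begin{aligned}
&\nu_t=y_t-C\hat x_t,\quad \Sigma_t=CV_tC\tp+R,\quad K_t=V_tC\tp\Sigma_t^{-1},\quad \hat x_{t+1}=A(\hat x_t+K_t\nu_t),\\
&P_{t+1}^{-1}=\mathcal P(V_t^{-1}+S),\qquad V_{t+1}^{-1}=\mathcal R_b(P_{t+1}^{-1})=P_{t+1}^{-1}-\theta_tI .
\end{aligned}
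\end{equation}
Its error $\eps_t=x_t-\hat x_t$ obeys $\eps_{t+1}=F_t\eps_t+M_tu_t$, where
\[
u_t=\col(w_t,v_t),\qquad F_t=A-AK_tC,\qquad M_t=[\,B\ \ {-AK_tD}\,].
\]
Moreover, $P_{t+1}=F_tV_tF_t\tp+M_tM_t\tp$.

The \emph{least favorable model} with horizon $T$ is the one of \cite[Sec.~V]{LN} and \cite[Eqs.~(7)--(9)]{ZL18}, which is also used in \cite{GZ}. It keeps (\ref{nom}) and the law of $x_0$. For $0\le t<T$, it draws $u_t$, given the past, from $\mathrm N(H_t\eps_t,U_t)$, where
\begin{equation}\label{lf}
\begin{aligned}
&X_t=W_{t+1}+\theta_tI,\qquad W_t=F_t\tp(X_t^{-1}-M_tM_t\tp)^{-1}F_t,\qquad W_T=0,\\
&U_t=(I-M_t\tp X_tM_t)^{-1},\qquad H_t=U_tM_t\tp X_tF_t .
\end{aligned}
\end{equation}
We write $\Es_T$ and $\Var_T$ for moments under this model, and set
\[
m_{t,T}=\tr\Var_T[x_t\,|\,Y_{T-1}].
\]
This is the least mean-square error of any estimator of $x_t$, even one that knows the model and sees all past and future measurements of all sensors.

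\section{Robust event-triggered strategy}\label{sec:alg}

We recall the algorithms of \cite{GZ}. Node $i$ has a tolerance $b^i\ge0$ and a deterministic initial pair $(x^i_{0|-1},\Psi^i_{0|-1})$ with $\Psi^i_{0|-1}>0$. The first algorithm of \cite{GZ} takes $b^i=b$, while the second uses local tolerances. We allow arbitrary $b^i$. The thresholds $\alpha,\beta,\delta$ are nonnegative, and $\Pi=[\pi_{i,j}]$ is row stochastic, with $\pi_{i,j}>0$ exactly when $(j,i)\in\mathcal A$.

\textbf{Correction.} Node $i$ computes
\[
\Omega^i_{t|t}=\Psi^i_{t|t-1}+S^i,\qquad
\Omega^i_{t|t}x^i_{t|t}=\Psi^i_{t|t-1}x^i_{t|t-1}+(C^i)\tp(R^i)^{-1}y_t^i ,
\]
where the last term is absent if $i\notin\Sc$.

\textbf{Information exchange.} All nodes transmit at $t=0$. Later, let $(\bar x_t^j,\bar\Psi_t^j)$ be the last pair sent by $j$, carried forward to time $t$ by the prediction step. Node $j$ is silent if
\[
\|x^j_{t|t}-\bar x^j_t\|^2_{\Omega^j_{t|t}}\le\alpha,\qquad
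(1+\beta)^{-1}\Omega^j_{t|t}\le\bar\Psi^j_t\le(1+\delta)\Omega^j_{t|t},
\]
and otherwise sends $(x^j_{t|t},\Omega^j_{t|t})$.

\textbf{Information fusion.} Let $(\check x_t^{ij},\check\Omega_t^{ij})$ be $(x^j_{t|t},\Omega^j_{t|t})$ if $j=i$ or $j$ transmits, and $(\bar x^j_t,\bar\Psi^j_t/(1+\delta))$ otherwise. Node $i$ forms
\[
\Omega^{i,F}_{t|t}=\sum_j\pi_{i,j}\check\Omega_t^{ij},\qquad
\Omega^{i,F}_{t|t}x^{i,F}_{t|t}=\sum_j\pi_{i,j}\check\Omega_t^{ij}\check x_t^{ij}.
\]
Whether or not $j$ transmits,
\begin{equation}\label{trig}
\frac{\Omega^j_{t|t}}{(1+\beta)(1+\delta)}\le\check\Omega_t^{ij}\le\Omega^j_{t|t},\qquad
\|\check x_t^{ij}-x^j_{t|t}\|^2_{\Omega^j_{t|t}}\le\alpha .
\end{equation}

\textbf{Prediction.} Node $i$ sets $x^i_{t+1|t}=Ax^{i,F}_{t|t}$ and $\Psi^i_{t+1|t}=\mathcal R_{b^i}(\mathcal P(\Omega^{i,F}_{t|t}))$.

\section{Stability analysis}\label{sec:stab}

Let $e_t^i=x_t-x^i_{t|t}$. We call the network \emph{stable} if $\Es_T[\|e_t^i\|^2]$ is bounded over all $i\in\Nc$ and all $0\le t<T<\infty$. The asymptotic bound of \cite[Theorem IV.1]{GZ} is proved under four assumptions:
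\begin{description}
\item[\textbf{A1}.] $b$ is sufficiently small;
\item[\textbf{A2}.] $A$ is invertible;
\item[\textbf{A3}.] $(A,C)$ is observable;
\item[\textbf{A4}.] the digraph is strongly connected.
\end{description}
Define $\bar\lambda>1$ by $f(\bar\lambda)=2\max\{b,b^1,\ldots,b^N\}$, and let $\kappa=\bar\lambda(1+\beta)(1+\delta)$. A \emph{source component} is a strongly connected component $\Kc$ that no edge enters from outside. Its unobservable subspace is $\mathcal U_\Kc=\bigcap_{j\in\Kc}\bigcap_{k\ge0}\ker(S^jA^k)$. In this section we assume only the following.
\begin{description}
\item[\textbf{B}.] For each source component $\Kc$, every eigenvalue $z$ of $A|_{\mathcal U_\Kc}$ satisfies $\kappa|z|^2<1$.
\end{description}
Under \textbf{A3} and \textbf{A4} the only source component has $\mathcal U_\Kc=\{0\}$, so \textbf{B} holds for all tolerances and thresholds. Note also that \textbf{B} makes $(\sqrt\kappa A,C)$ detectable.

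As in \cite{BCS,GZ}, we first bound the information matrices and then use them as weights for the error.

\begin{proposition}\label{p:info}
Under \textbf{B}, there is $\underline\omega>0$, independent of the data and of $\alpha$, such that $\Omega^i_{t|t}\ge\underline\omega I$ for all $i$ and $t$. Moreover, the sequences $V_t$ and $V_t^{-1}$ are bounded.
\end{proposition}
\begin{IEEEproof}
Fix $t\ge1$, $i$ and $x$. By Lemma \ref{l:quad}(i), there is $\xi$ such that
\[
\|x\|^2_{\mathcal P(\Omega^{i,F}_{t-1|t-1})}=\|x-A\xi\|^2_{Q^{-1}}+\|\xi\|^2_{\Omega^{i,F}_{t-1|t-1}}.
\]
Lemma \ref{l:infl} and (\ref{trig}) then give
\[
\kappa\|x\|^2_{\Omega^i_{t|t}}\ge\|x\|^2_{S^i}+\|x-A\xi\|^2_{Q^{-1}}+\sum_j\pi_{i,j}\|\xi\|^2_{\Omega^j_{t-1|t-1}} .
\]
Iterating $\ell\le t$ times, we obtain
\begin{equation}\label{walk}
\kappa^\ell\|x\|^2_{\Omega^i_{t|t}}\ge\sum_{\mathbf i}\pi(\mathbf i)\Big(\mathcal Q_{\mathbf i}(\xi^{\mathbf i})+\|\xi_\ell^{\mathbf i}\|^2_{\Omega^{i_\ell}_{t-\ell|t-\ell}}\Big).
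\end{equation}
Here $\mathbf i=(i_0=i,i_1,\ldots,i_\ell)$ is a walk of the Markov chain $\Pi$, with probability $\pi(\mathbf i)$. The vectors $\xi^{\mathbf i}=(\xi_0^{\mathbf i},\ldots,\xi_\ell^{\mathbf i})$ satisfy $\xi_0^{\mathbf i}=x$, and
\[
\mathcal Q_{\mathbf i}(\xi)=\sum_{k=0}^{\ell-1}\big(\|\xi_k\|^2_{S^{i_k}}+\|\xi_k-A\xi_{k+1}\|^2_{Q^{-1}}\big).
\]

Call a walk \emph{complete} if, for some source component $\Kc$, it occupies each node of $\Kc$ for $n$ consecutive positions. The chain moves against the edges and has self-loops, so a complete walk starts from every node. Hence there are $h$ and $p_0>0$ such that, from any node, the first $h$ positions form a complete walk with probability at least $p_0$. By \textbf{B} we can choose $g$ so that
\begin{equation}\label{g}
\kappa^{g+h}\,\|A^g|_{\mathcal U_\Kc}\|^2\,\|A^h\|^2<p_0\quad\text{for every }\Kc .
\end{equation}
Take $\ell=g+h$, and call $\mathbf i$ \emph{good} if $(i_g,\ldots,i_{\ell-1})$ is complete. Good walks have total probability at least $p_0$.

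Let $\mathbf i$ be good and let $\xi\ne0$ satisfy $\mathcal Q_{\mathbf i}(\xi)=0$. Then $\xi_k=A^{\ell-k}\xi_\ell$ for all $k$, so $\xi_\ell\neq0$. If $i_k=\cdots=i_{k+n-1}=j$ within the complete part, then $S^jA^r\xi_{k+n-1}=0$ for $r<n$, and hence for all $r$ by the Cayley--Hamilton theorem. It follows that $\xi_g\in\mathcal U_\Kc$, and (\ref{g}) gives $\kappa^\ell\|\xi_0\|^2<p_0\|\xi_\ell\|^2$. There are finitely many walks, so Lemma \ref{l:quad}(ii) yields $\omega_0>0$ such that
\[
\kappa^\ell\|\xi_0\|^2\le p_0\big(\|\xi_\ell\|^2+\omega_0^{-1}\mathcal Q_{\mathbf i}(\xi)\big)
\]
for all $\xi$ and all good $\mathbf i$.

Suppose that $\omega\le\omega_0$ and $\Omega^j_{t-\ell|t-\ell}\ge\omega I$ for all $j$. For a good walk, the bracket in (\ref{walk}) is then at least $\omega\kappa^\ell\|x\|^2/p_0$. Therefore $\Omega^i_{t|t}\ge\omega I$. The first $\ell$ instants admit a data-independent lower bound, since a common bound $\omega' I$ at one instant gives the bound $\kappa^{-1}\mathcal P(\omega'I)$ at the next. Induction proves the first claim.

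The recursion (\ref{cent}) is the algorithm run on one node that holds all the sensors, and this network satisfies \textbf{B}. Thus $(V_t^{-1}+S)^{-1}$, and with it $P_{t+1}$, is bounded. Finally, $Q\le V_{t+1}\le\bar\lambda P_{t+1}$ by Lemma \ref{l:infl}.
\end{IEEEproof}

From now on $c$ denotes a constant that may change between occurrences. It may depend on the plant, the network, the tolerances, $\beta$, $\delta$ and the initial conditions. It never depends on $t$, $T$, $\alpha$ or the data.

The next result is a pathwise form of the contraction argument in \cite{BCS}. Its reference trajectory is arbitrary and need not be the state.

\begin{proposition}\label{p:path}
Assume \textbf{B}. Let $r_t\in\mathbb R^n$ and $y_t$ be any random sequences such that $\|r_0\|$, $\|r_{t+1}-Ar_t\|$ and $\|y_t-Cr_t\|$ have second moments at most $d$ for $t<T$. Then
\[
\Es[\|r_t-x^i_{t|t}\|^2]\le c(1+\alpha+d),\qquad i\in\Nc,\quad t<T,
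\]
with $c$ independent of $d$ and of the law of the sequences.
\end{proposition}
\begin{IEEEproof}
Let $\eta_t=\max_i\|r_t-x^i_{t|t}\|_{\Omega^i_{t|t}}$. The function $r\mapsto\sum_j\pi_{i,j}\|r-\check x_t^{ij}\|^2_{\check\Omega_t^{ij}}$ equals $\|r-x^{i,F}_{t|t}\|^2_{\Omega^{i,F}_{t|t}}$ plus its minimum, which is nonnegative. By (\ref{trig}),
\[
\|r_t-x^{i,F}_{t|t}\|_{\Omega^{i,F}_{t|t}}\le\eta_t+\sqrt\alpha .
\]
The same argument for the correction step gives
\begin{equation}\label{corr}
\|r_t-x^i_{t|t}\|_{\Omega^i_{t|t}}\le\|r_t-x^i_{t|t-1}\|_{\Psi^i_{t|t-1}}+\|y_t-Cr_t\|_{R^{-1}} .
\end{equation}

Write $\Omega=\Omega^{i,F}_{t|t}$. Since $\Omega\ge\kappa^{-1}\underline\omega I$, we have $A\Omega^{-1}A\tp\le aQ$ with $a=\kappa\|Q^{-1/2}A\|^2/\underline\omega$. Hence $A\Omega^{-1}A\tp\le\rho^2\mathcal P(\Omega)^{-1}$ with $\rho=\sqrt{a/(1+a)}<1$. Equivalently, $A\tp\mathcal P(\Omega)A\le\rho^2\Omega$. Since $\Psi^i_{t+1|t}\le\mathcal P(\Omega)\le Q^{-1}$, these inequalities combine into
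\[
\eta_{t+1}\le\rho(\eta_t+\sqrt\alpha)+\|r_{t+1}-Ar_t\|_{Q^{-1}}+\|y_{t+1}-Cr_{t+1}\|_{R^{-1}} .
\]
The initial value $\eta_0$ is controlled by (\ref{corr}). Minkowski's inequality and a geometric sum give $\Es[\eta_t^2]\le c(1+\alpha+d)$. To finish, note that $\|r_t-x^i_{t|t}\|^2\le\eta_t^2/\underline\omega$.
\end{IEEEproof}

In \cite{GZ}, \textbf{A1} serves to bound the variance of the least favorable noise $u_t$. That variance can be unbounded at larger tolerances. We show that the residuals $\nu_t$ nevertheless always have bounded variance. Let
\[
\Xi_t=V_t^{-1}+S+A\tp Q^{-1}A,\qquad J_t=\Xi_t^{-1}A\tp Q^{-1},\qquad
\chi=1+\sup_t\big\|\Xi_t^{1/2}K_t\Sigma_t^{1/2}\big\|^2 .
\]
The matrix $J_t$ has the form of the smoother gain of \cite{RTS}. Under \textbf{B}, the sequences $\Xi_t,\Xi_t^{-1},J_t,K_t,\Sigma_t$ are bounded, so $\chi<\infty$. This constant depends only on the centralized recursion (\ref{cent}).

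\begin{proposition}\label{p:lf}
Assume \textbf{B}. For every $T$, the model (\ref{lf}) is well defined. Under it, $\eps=(\eps_0,\ldots,\eps_T)$ and $\nu=(\nu_0,\ldots,\nu_{T-1})$ have joint density proportional to $\exp(-\mathcal E_T/2)$, where
\begin{align}
\mathcal E_T(\eps,\nu)&=\|\eps_0\|^2_{W_0+V_0^{-1}}+\sum_{t<T}\Big(\|\eps_{t+1}-A(\eps_t-K_t\nu_t)\|^2_{Q^{-1}}+\|\nu_t-C\eps_t\|^2_{R^{-1}}-\theta_t\|\eps_{t+1}\|^2\Big)\label{E1}\\
&=\|\eps_0\|^2_{W_0}+\|\eps_T\|^2_{V_T^{-1}}+\sum_{t<T}\Big(\|\nu_t\|^2_{\Sigma_t^{-1}}+\|\eps_t-J_t\eps_{t+1}-K_t\nu_t\|^2_{\Xi_t}\Big).\label{E2}
\end{align}
Consequently, for $t<T$,
\begin{equation}\label{two}
\Es_T[\nu_t\nu_t\tp]\le\Sigma_t,\qquad \Es_T[\|\eps_t\|^2]\le\chi\,m_{t,T}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
We show by backward induction that $0\le W_t<V_t^{-1}$. This is clear for $t=T$. If it holds at $t+1$, then $0<X_t<P_{t+1}^{-1}$, so
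\[
X_t^{-1}-M_tM_t\tp>F_tV_tF_t\tp\ge0 .
\]
Schur complements give $U_t>0$ and $0\le W_t<V_t^{-1}$. Thus the model is well defined.

Completing the square in $u_t$ yields
\[
\|u_t-H_t\eps_t\|^2_{U_t^{-1}}=\|u_t\|^2-\theta_t\|\eps_{t+1}\|^2-\|\eps_{t+1}\|^2_{W_{t+1}}+\|\eps_t\|^2_{W_t}.
\]
Summing over $t$, we see that the likelihood ratio with respect to the nominal model is proportional to
\[
\exp\Big(\tfrac12\sum_{t<T}\theta_t\|\eps_{t+1}\|^2-\tfrac12\|\eps_0\|^2_{W_0}\Big).
\]
The map from $(x_0,\ldots,x_T,Y_{T-1})$ to $(\eps,\nu)$ is an affine bijection, with $x_{t+1}-Ax_t=\eps_{t+1}-A(\eps_t-K_t\nu_t)$ and $y_t-Cx_t=\nu_t-C\eps_t$. Multiplying the nominal density by the likelihood ratio proves (\ref{E1}).

Apply Lemma \ref{l:quad}(i) with $(\Omega,E,Z)=(V_t^{-1},C,R)$ and then with $(V_t^{-1}+S,A,Q)$. This gives
\begin{multline*}
\|\eps_t\|^2_{V_t^{-1}}+\|\nu_t-C\eps_t\|^2_{R^{-1}}+\|\eps_{t+1}-A(\eps_t-K_t\nu_t)\|^2_{Q^{-1}}\\
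=\|\nu_t\|^2_{\Sigma_t^{-1}}+\|\eps_t-K_t\nu_t-J_t\eps_{t+1}\|^2_{\Xi_t}+\|\eps_{t+1}\|^2_{P_{t+1}^{-1}} .
\end{multline*}
Since $P_{t+1}^{-1}-\theta_tI=V_{t+1}^{-1}$, the sum in (\ref{E1}) telescopes to (\ref{E2}).

For a centered Gaussian vector, the inverse covariance of a marginal is found by minimizing the quadratic form over the other variables. The inverse conditional covariance is found by setting the conditioning variables to zero. By (\ref{E2}), $\min_\eps\mathcal E_T\ge\sum_t\|\nu_t\|^2_{\Sigma_t^{-1}}$, which proves the first inequality in (\ref{two}).

Next, $\nu$ and $Y_{T-1}$ determine each other, and $\hat x_0,\ldots,\hat x_T$ are functions of them. Hence the inverse covariance of $(x_0,\ldots,x_T)$ given $Y_{T-1}$ is the matrix of the form
\begin{equation}\label{JT}
\Jc_T(\eps):=\mathcal E_T(\eps,0)=\|\eps_0\|^2_{W_0}+\|\eps_T\|^2_{V_T^{-1}}+\sum_{t<T}\|\eps_t-J_t\eps_{t+1}\|^2_{\Xi_t}.
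\end{equation}
By Lemma \ref{l:quad}(i), $\min_\nu\mathcal E_T$ is the same expression with $\Xi_t$ replaced by $(\Xi_t^{-1}+K_t\Sigma_tK_t\tp)^{-1}\ge\chi^{-1}\Xi_t$. So $\min_\nu\mathcal E_T\ge\chi^{-1}\Jc_T$. Inverting and taking the trace of the $t$-th diagonal block proves the second inequality.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{t:main}
Assume \textbf{B}. In particular, under \textbf{A3} and \textbf{A4} the tolerances are arbitrary. For all $i\in\Nc$ and $0\le t<T$,
\begin{gather}
\Es_T[\|x^i_{t|t}-\hat x_t\|^2]\le c(1+\alpha),\label{track}\\
m_{t,T}\le\Es_T[\|e_t^i\|^2]\le\Big(\sqrt{\chi\,m_{t,T}}+\sqrt{c(1+\alpha)}\Big)^2 .\label{main}
\end{gather}
Hence the network is stable if and only if $\sup_{t<T}m_{t,T}<\infty$, that is, if and only if some estimator has bounded mean-square error.
\end{theorem}
\begin{IEEEproof}
Apply Proposition \ref{p:path} with $r_t=\hat x_t$. Then $r_{t+1}-Ar_t=AK_t\nu_t$ and $y_t-Cr_t=\nu_t$. By (\ref{two}), their second moments are bounded uniformly in $t$ and $T$. This proves (\ref{track}).

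The upper bound in (\ref{main}) follows from $e_t^i=\eps_t+(\hat x_t-x^i_{t|t})$, (\ref{two}) and Minkowski's inequality. The lower bound holds because $x^i_{t|t}$ is a function of $Y_{T-1}$.
\end{IEEEproof}

The game in \cite{LN} evaluates the entropy constraint using the law $\mathrm N(\hat x_t,V_t)$ for the state, and its maximizer need not be normalized for each $x_t$. The model (\ref{lf}) is obtained after normalization, so it need not satisfy the constraint under its own law. Models that do satisfy it are covered by a separate bound.

\begin{theorem}\label{t:ball}
Assume \textbf{B} and let $b'\ge0$. Let $\phi_t$ be the nominal density of $(x_{t+1},y_t)$ given $x_t$. Consider any model with $x_0\sim\mathrm N(\hat x_0,V_0)$ and expectation $\tilde\Es$, in which $(x_{t+1},y_t)$ has density $\tilde\phi_t$ given $(x_0,\ldots,x_t,Y_{t-1})$. If $\tilde\Es[\log(\tilde\phi_t/\phi_t)]\le b'$ for all $t<T$, then
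\[
\tilde\Es[\|e_t^i\|^2]\le c(1+\alpha+b'),\qquad i\in\Nc,\quad t<T,
\]
with $c$ independent of the model and of $b'$.
\end{theorem}
\begin{IEEEproof}
Let $\zeta_t=\|x_{t+1}-Ax_t\|^2_{Q^{-1}}+\|y_t-Cx_t\|^2_{R^{-1}}$. The integral of $e^{\zeta_t/4}$ against $\phi_t$ is $2^{(n+p)/2}$. Thus $2^{-(n+p)/2}e^{\zeta_t/4}\phi_t$ is a density, and the relative entropy of $\tilde\phi_t$ with respect to it is nonnegative (the Donsker--Varadhan inequality). Averaging over the past gives
\[
\tilde\Es[\zeta_t]\le4b'+2(n+p)\log2 .
\]
Now apply Proposition \ref{p:path} with $r_t=x_t$.
\end{IEEEproof}

\section{The critical tolerances}\label{sec:crit}

It remains to decide when $m_{t,T}$ is bounded. Let $\mathcal F_s$ be the space of finitely supported sequences $(\xi_t)_{t\ge0}$ in $\mathbb R^n$ with $\xi_0=\cdots=\xi_s=0$. For $\xi\in\mathcal F_0$ and $T$ beyond its support, (\ref{E1}) and (\ref{JT}) show that $\Jc_T(\xi)$ equals
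\begin{equation}\label{J}
\Jc(\xi):=\sum_{t\ge0}\big(\|\xi_{t+1}-A\xi_t\|^2_{Q^{-1}}+\|\xi_t\|^2_S-\theta_t\|\xi_{t+1}\|^2\big)=\sum_{t\ge0}\|\xi_t-J_t\xi_{t+1}\|^2_{\Xi_t}.
\end{equation}
Define
\[
\mu_s=\inf_{0\ne\xi\in\mathcal F_s}\frac{\Jc(\xi)}{\|\xi\|^2}\ge0,\qquad
\theta_*=\min_{|z|=1}\sigma_{min}\big((zI-A)^*Q^{-1}(zI-A)+S\big).
\]
Detectability gives $\theta_*>0$. The number $\theta_*^{-1/2}$ is the classical optimal level of $H^\infty$ smoothing \cite{HSK}.

Drop the terms containing $\theta_t$ from the first sum in (\ref{J}). The remaining form is shift invariant. By Parseval's identity and the density of trigonometric polynomials, the infimum of its Rayleigh quotient is $\theta_*$. Real sequences suffice here, because the form has real coefficients. Shifting a nearly minimizing sequence to the right, we obtain
\begin{equation}\label{freq}
\theta_*-\sup_{t\ge s}\theta_t\ \le\ \mu_s\ \le\ \theta_*-\liminf_{t\to\infty}\theta_t .
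\end{equation}
We shall also use $\Lambda_0=Q^{-1}+A\tp Q^{-1}A+S$ and $\Lambda_1=Q^{-1}A$.

\begin{proposition}\label{p:crit}
Under \textbf{B}, the network is stable if and only if $\mu_0>0$. If also $A$ is invertible, it is stable if and only if $\mu_s>0$ for some $s$, and otherwise
\begin{equation}\label{div}
\limsup_{t\to\infty}\ \liminf_{T\to\infty}\ m_{t,T}=\infty .
\end{equation}
\end{proposition}
\begin{IEEEproof}
Suppose $\mu_s>0$, where either $s=0$ or $A$ is invertible. Extend an arbitrary $\xi=(\xi_0,\ldots,\xi_T)$ by zeros and let
\[
\Dc(\xi)=\|\xi_0\|^2+\sum_{t\ge0}\|\xi_t-J_t\xi_{t+1}\|^2 .
\]
Since $\Jc_T$ is the form of the inverse conditional covariance,
\begin{equation}\label{point}
\|\xi_t\|^2\le m_{t,T}\,\Jc_T(\xi).
\end{equation}
Together with $m_{0,T}\le\tr V_0$ and (\ref{JT}), this gives $\Dc(\xi)\le c\Jc_T(\xi)$.

Write $\xi=\xi'+\xi''$, where $\xi'$ is supported on $\{0,\ldots,s\}$ and $\xi''\in\mathcal F_s$. We have $\|\xi'\|^2\le c\Dc(\xi)$. This is immediate if $s=0$. If $A$ is invertible, it follows by solving for $\xi_1,\ldots,\xi_s$ with the invertible matrices $J_0,\ldots,J_{s-1}$. Moreover,
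\[
\mu_s\|\xi''\|^2\le\Jc(\xi'')\le c\Dc(\xi'')\le c\big(\Dc(\xi)+\|\xi'\|^2\big).
\]
Hence $\|\xi\|^2\le c\Jc_T(\xi)$ and $m_{t,T}\le nc$. Theorem \ref{t:main} gives stability.

All the remaining assertions follow from the lower bound in (\ref{main}) and the implication
\[
m:=\sup_{t>s}\liminf_{T\to\infty}m_{t,T}<\infty\quad\Longrightarrow\quad\mu_s>0 .
\]
We prove it with a discrete version of the IMS localization formula \cite{CFKS}. For integers $\ell\ge1$ and $\tau$, let $\varphi_t^\tau=\max\{0,1-|t-\tau|/\ell\}$. The number $a_\ell=\sum_\tau(\varphi_t^\tau)^2$ does not depend on $t$. Also $\sum_\tau(\varphi^\tau_{t+1}-\varphi^\tau_t)^2=2/\ell$, so $\sum_\tau\varphi^\tau_t\varphi^\tau_{t+1}=a_\ell-1/\ell$.

The only terms of $\Jc$ that couple different times are $-2\xi_{t+1}\tp\Lambda_1\xi_t$. Therefore, for $\xi\in\mathcal F_s$,
\[
\sum_{\tau\in\mathbb Z}\Jc(\varphi^\tau\xi)=a_\ell\Jc(\xi)+\frac2\ell\sum_t\xi_{t+1}\tp\Lambda_1\xi_t .
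\]
By (\ref{point}), $\|\xi_\tau\|^2\le m\Jc(\varphi^\tau\xi)$ for $\tau>s$, and the other summands on the left are nonnegative. Thus
\[
\|\xi\|^2\le ma_\ell\Jc(\xi)+\frac{2m\|\Lambda_1\|}{\ell}\|\xi\|^2 .
\]
Taking $\ell\ge4m\|\Lambda_1\|$ gives $\|\xi\|^2\le2ma_\ell\Jc(\xi)$, so $\mu_s>0$.
\end{IEEEproof}

Let $\mathcal X$ be the set of matrices $P>0$ such that
\begin{equation}\label{are}
P^{-1}>\theta_*I,\qquad P=A(P^{-1}-\theta_*I+S)^{-1}A\tp+Q .
\end{equation}
The \emph{critical tolerances} are the elements of
\[
\Cc=\{\gamma(P^{-1},\theta_*):P\in\mathcal X\}.
\]
This set depends only on $(A,Q,S)$.

We recall a standard fact \cite{LR}. If $(A,C)$ is detectable and $Q>0$, the monotone map $P\mapsto A(P^{-1}+S)^{-1}A\tp+Q$ has a unique fixed point $\bar P>0$, and its iterates converge to $\bar P$ from every positive definite matrix.

\begin{theorem}\label{t:crit}
In (a)--(c), assume \textbf{B} and that $A$ is invertible.
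\begin{enumerate}
\item[(a)] If $b<b_0:=\gamma(\bar P^{-1},\theta_*)$, the network is stable for every $V_0>0$. Here $b_0>0$, and $b_0=\infty$ when $\theta_*\sigma_{max}(\bar P)\ge1$.
\item[(b)] If $b\notin\Cc$, the network is stable for every $V_0$ such that $V_t$ converges. Such a $V_0$ always exists, and it can be chosen so that $V_t$ is constant.
\item[(c)] If $b\in\Cc$, there is $V_0$ such that $V_t$ is constant and (\ref{div}) holds.
\item[(d)] For each fixed $S$, the set $\Cc$ is finite for Lebesgue almost every $(A,Q)$ with $Q>0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Choose $\theta'<\theta_*$ with $\gamma(\bar P^{-1},\theta')>b$. Since $V_t\ge P_t$ for $t\ge1$, the matrices $P_t$ dominate the standard Riccati iterates started at $V_0$, which tend to $\bar P$. Hence $\gamma(P_{t+1}^{-1},\theta')>b$, and so $\theta_t<\theta'$, for all large $t$. Now use (\ref{freq}) and Proposition \ref{p:crit}.

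(b) If $V_t\to V$, then $P_t\to P$ and $\theta_t\to\theta$. The limits satisfy $P^{-1}=\mathcal P(V^{-1}+S)$, $V^{-1}=P^{-1}-\theta I>0$ and $\gamma(P^{-1},\theta)=b$. Since $\mu_s\ge0$, (\ref{freq}) gives $\theta\le\theta_*$. Equality would imply $P\in\mathcal X$ and $b\in\Cc$. Hence $\theta<\theta_*$, so $\mu_s>0$ for large $s$ and the network is stable.

For existence, the continuous map $\Gamma:V_t\mapsto V_{t+1}$ satisfies
\[
Q\le\Gamma(V)\le\bar\lambda\big(A(V^{-1}+S)^{-1}A\tp+Q\big).
\]
The right side is a standard Riccati map for the detectable pair $(\bar\lambda^{1/2}A,C)$. Let $\hat V\ge Q$ be its fixed point. Then $\Gamma$ maps the compact convex set $\{Q\le V\le\hat V\}$ into itself, and Brouwer's theorem provides a fixed point.

(c) Let $b=\gamma(P^{-1},\theta_*)$ with $P\in\mathcal X$, and take $V_0=(P^{-1}-\theta_*I)^{-1}$. Then $V_t=V_0$ and $\theta_t=\theta_*$ for all $t$. By (\ref{freq}) every $\mu_s$ vanishes, and Proposition \ref{p:crit} gives (\ref{div}).

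(d) We may discard the null set where $A$ is singular. We use the classical correspondence between Riccati solutions and invariant subspaces \cite{LR}. For $P\in\mathcal X$, let
\[
\Xi=P^{-1}-\theta_*I+S+A\tp Q^{-1}A,\qquad J=\Xi^{-1}\Lambda_1\tp .
\]
The matrix $J$ determines $P$. The matrix inversion lemma turns (\ref{are}) into $\Xi+\Lambda_1J=\Lambda_0-\theta_*I$, whence
\begin{equation}\label{solv}
\Lambda_1J^2-(\Lambda_0-\theta_*I)J+\Lambda_1\tp=0 .
\end{equation}
So the range of $\col(I,J)$ is invariant under the invertible matrix
\[
L=\begin{bmatrix}0&I\\-\Lambda_1^{-1}\Lambda_1\tp&\Lambda_1^{-1}(\Lambda_0-\theta_*I)\end{bmatrix},
\]
and distinct $P$ give distinct subspaces. The eigenspace of $L$ at $z\ne0$ is isomorphic to $\ker\Delta(z,\theta_*)$, where
\[
\Delta(z,\theta)=z\Lambda_1+z^{-1}\Lambda_1\tp-\Lambda_0+\theta I .
\]
A matrix whose eigenspaces are all one-dimensional has finitely many invariant subspaces. It therefore suffices to show that, for almost every $(A,Q)$, we have $\dim\ker\Delta(z,\theta)\le1$ for all complex $z\ne0$ and $\theta$. This is trivial for $n=1$.

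For $n\ge2$, let $(\Lambda_0,\Lambda_1)$ range over all complex pairs with $\Lambda_0$ symmetric, a space of dimension $k=n(n+1)/2+n^2$. Fix $(z,\theta)$. If $z^2\ne1$, the affine map $(\Lambda_0,\Lambda_1)\mapsto\Delta$ is onto $\mathbb C^{n\times n}$, where the matrices of corank at least two have codimension four. If $z=\pm1$, it is onto the symmetric matrices, where they have codimension three. The pair $(z,\theta)$ has two free parameters in the first case and one in the second. Hence the quadruples $(z,\theta,\Lambda_0,\Lambda_1)$ with $\dim\ker\Delta\ge2$ form a variety of dimension at most $k-2$. Its projection on $(\Lambda_0,\Lambda_1)$ lies in the zero set of a nonzero polynomial.

Finally, the polynomial map $(A,Q^{-1})\mapsto(\Lambda_0,\Lambda_1)$ has invertible differential at $(0,I)$. The composition is therefore a nonzero polynomial in $(A,Q^{-1})$, and its real zeros form a null set.
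\end{IEEEproof}

Part (a) recovers the stability conclusion of \cite{GZ}, with an explicit range of tolerances in place of \textbf{A1}. Under \textbf{B} alone, with $A$ possibly singular, the same proof with $P_{t+1}\ge Q$ and $s=0$ gives stability for $b<\gamma(Q^{-1},\theta_*)$. Parts (b) and (d) go further. For almost every plant, under \textbf{A2}--\textbf{A4} and with the centralized filter in steady state, only finitely many $b\in(0,\infty)$ need to be excluded.

The first critical tolerance is the limit of a monotone iteration. If $\mathcal X\ne\emptyset$, iterate the right side of the equation in (\ref{are}) from $P=Q$. The iterates increase and stay below every element of $\mathcal X$, so they converge to its least element $P_*$. Thus $\min\Cc=\gamma(P_*^{-1},\theta_*)$.

\section{An example}\label{sec:ex}

Take $n=1$, $0<A<1$, $S>0$ and any strongly connected network, so that \textbf{A2}--\textbf{A4} hold. For $t\ge1$ we have $V_t=\lambda P_t$, where $\lambda>1$ solves $f(\lambda)=2b$. Thus $V_t$ obeys a standard Riccati recursion and converges to a limit that does not depend on $V_0$.

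Here $\theta_*=(1-A)^2/Q+S$, and (\ref{solv}) becomes $(J-1)^2=0$. The only candidate for an element of $\mathcal X$ is $P=Q/(1-A)$. It satisfies (\ref{are}) exactly when $SQ<A(1-A)$. In that case the network is unstable at the single tolerance
\[
b_*=\tfrac12f(\lambda_*),\qquad \lambda_*^{-1}=A-\frac{SQ}{1-A},
\]
and stable at every other tolerance, smaller or larger. If $SQ\ge A(1-A)$, it is stable at all tolerances. Choosing $A\in(1/2,1)$ and $SQ=(1-A)^2$ gives $\lambda_*^{-1}=2A-1$. Hence every $b>0$ is critical for some plant, and no threshold in \textbf{A1} can serve all plants.

To see the divergence explicitly, let
\[
A=\tfrac12,\quad Q=1,\quad S=\tfrac18,\quad V_0=8,\quad b=b_*=\tfrac32-\log2 .
\]
Then $V_t=8$, $J_t=1$, $\Xi_t=1/2$, $K_t\Sigma_tK_t\tp=4$ and $\chi=3$. The forms $\Jc_T$ and $\min_\nu\mathcal E_T$ are
\[
W_0\eps_0^2+\frac{\eps_T^2}{8}+\frac1k\sum_{t<T}(\eps_t-\eps_{t+1})^2,
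\]
with $k=2$ and $k=6$, respectively. The corresponding variance at time $t$ is
\[
\Big(\frac1{W_0^{-1}+kt}+\frac1{8+k(T-t)}\Big)^{-1}.
\]
Since $\Var_T[\eps_0]=8$, we have $W_0=1/8-1/(8+6T)$. As $T\to\infty$, therefore,
\[
m_{t,T}\to8+2t,\qquad \Es_T[\eps_t^2]\to8+6t .
\]
By (\ref{track}), the upper and lower limits in $T$ of $\Es_T[(e_t^i)^2]$ are both $6t+O(\sqrt t)$, at every node. The ratio to the optimal error tends to $3=\chi$, so the factor in (\ref{main}) cannot be lowered in general. By Theorem \ref{t:ball}, the relative entropy increments of this least favorable model are unbounded under its own law.

\section{Conclusion}\label{sec:concl}

Under Assumption \textbf{B}, the filters of \cite{GZ} follow the centralized robust predictor with bounded mean-square discrepancy, and they are stable whenever any estimator is. For strongly connected, collectively observable networks this holds at every tolerance. With an invertible state matrix and a convergent centralized recursion, instability is confined to the critical tolerances, of which almost every plant has finitely many.

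Two questions remain. If $b\ge b_0$ and the centralized recursion does not converge, Theorem \ref{t:main} and Proposition \ref{p:crit} still apply, but we do not determine the size of the set of unstable tolerances. Also, we have shown that \textbf{B} is sufficient for our bounds, and we do not know how far it can be weakened.

\appendix

The first lemma is the one in the Appendix of \cite{GZ}.

\begin{lemma}\label{l:infl}
If $\Omega>0$ and $0\le2b'\le f(\bar\lambda)$, then $\bar\lambda^{-1}\Omega\le\mathcal R_{b'}(\Omega)\le\Omega$.
\end{lemma}
\begin{IEEEproof}
The numbers $\lambda_k=(1-\theta/\sigma_k)^{-1}\ge1$ satisfy $\sum_kf(\lambda_k)=2b'$. Since $f$ is nonnegative and increasing on $[1,\infty)$, each $\lambda_k$ is at most $\bar\lambda$. The matrix $\mathcal R_{b'}(\Omega)$ has the same eigenvectors as $\Omega$, with eigenvalues $\sigma_k/\lambda_k$.
\end{IEEEproof}

The second collects the completion of squares and a case of Finsler's lemma.

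\begin{lemma}\label{l:quad}
(i) Let $\Omega,Z>0$ and $\Xi=\Omega+E\tp Z^{-1}E$. Then
\[
\|\xi\|^2_\Omega+\|x-E\xi\|^2_{Z^{-1}}=\|x\|^2_{(E\Omega^{-1}E\tp+Z)^{-1}}+\|\xi-\Xi^{-1}E\tp Z^{-1}x\|^2_\Xi .
\]
(ii) Let $\mathcal Q\ge0$ and $\mathcal G$ be quadratic forms on a finite-dimensional space. If $\mathcal G(\xi)>0$ whenever $\xi\ne0$ and $\mathcal Q(\xi)=0$, then $\mathcal G+a\mathcal Q\ge0$ for all large $a$.
\end{lemma}
\begin{IEEEproof}
For (i), expand both sides and use the matrix inversion lemma. For (ii), on the compact set $\{\|\xi\|=1,\ \mathcal G(\xi)\le0\}$ the form $\mathcal Q$ is bounded away from zero and $\mathcal G$ is bounded.
\end{IEEEproof}

\end{document}
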